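# Belief Functions: A Classification of the Invariant Nondogmatic Inference Rules that Commute with Dempster's Combination and Conditioning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study rules that turn a finite statistical model and an observed outcome into a belief function on the hypotheses, in such a way that independent observations combine by Dempster's rule. Smets and Walley characterized such rules when they see only the likelihoods of the observation. We let them see the whole model. We determine all the rules, defined on all finite models, that ignore names and impossible outcomes, commute with conditioning, and are nondogmatic. Apart from extra mass on singletons, each is a sum of generalized Bayesian theorems (GBT) over the outcomes of a fixed finite number of imaginary repetitions of the experiment. Among those compatible with Bayes' theorem, Smets' GBT is the least committed. When nondogmatism is replaced by the demand that uninformative experiments induce vacuous beliefs, and three hypotheses are allowed, the only Bayes-compatible solution is Bayes' rule with a uniform prior on the distinct distributions. A medical example illustrates the results.

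KEYWORDS: ***belief functions, statistical inference, Dempster's rule, generalized Bayesian theorem, minimal commitment.***

## 1. INTRODUCTION

This paper asks how statistical observations can be translated into belief functions if independent observations are to be pooled by Dempster's rule.

Suppose $\Theta$ is a finite set of diseases, $X$ a finite set of findings, and $P_\theta$ the probability distribution of the finding under disease $\theta$. We observe $x\in X$ and have no prior. We want a belief function on $\Theta$. Suppose a second finding $y$ is independent of the first under each disease. We can treat $(x,y)$ as one observation, or treat $x$ and $y$ separately and combine the results. Smets [1] called the agreement of the two computations **Requirement R1**. From R1 and a generalized likelihood principle he derived the GBT. In the present setting its commonality function is

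$$q(A)\ \propto\ \prod_{\theta\in A}P_\theta(x),\qquad \emptyset\ne A\subseteq\Theta. \tag{1.1}$$

For probability distributions, the generalized likelihood principle implies that only the numbers $P_\theta(x)$ matter. Walley's characterization [2] starts from the same restriction. It is a substantial one. Dempster's own method [3] uses the probabilities of outcomes that were not observed, and Smets closes his paper with a warning that his principle can fail. These results therefore leave open whether a rule that uses the whole model could satisfy R1 and do better.

We remove the restriction and keep three side conditions. The rule ignores names and impossible outcomes. Discarding hypotheses before the inference has the same effect as conditioning after it. Some mass always remains on the set of all unrefuted hypotheses, that is, the rule is nondogmatic.

Theorem 1 describes all solutions of R1 under these conditions. They fall into families indexed by an integer $k\ge0$, and no rule with $k\geq1$ is a function of the likelihoods alone. The simplest new ones are

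$$q(A)\ \propto\ \Big(\prod_{\theta\in A}P_\theta(x)\Big)\Big(\sum_{y\in X}\prod_{\theta\in A}P_\theta(y)\Big)^{k}. \tag{1.2}$$

Theorem 2 shows that the GBT is the least committed of the solutions compatible with Bayes' theorem. The GBT thus follows from these conditions and minimal commitment, without any assumption that the belief function depends only on the likelihoods.

### 1.1. The Representation of Ignorance

The GBT was meant to avoid the choice of a prior. Yet it is not vacuous when all the $P_\theta$ coincide, and on long samples it approaches the posterior obtained from a uniform prior. By Theorem 2, every Bayes-compatible rule in our class shares these defects.

Dogmatic rules offer little relief. Keep R1, the first two side conditions and compatibility with Bayes' theorem, and ask that an uninformative experiment induce a vacuous belief. With at most two hypotheses and strictly positive distributions, there is a nondogmatic solution. Once three hypotheses are allowed, only Bayes' rule with a uniform prior on the distinct distributions remains (Theorem 3). A consequence is an obstruction to extending such rules to a real parameter by random closed sets (Theorem 4).

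### 1.2. Content

Section 2 defines inference rules and the requirements. Section 3 states the classification and the minimal commitment theorem. Section 4 constructs the solutions. Section 5 examines their properties and presents the two impossibility results. Section 6 gives an example and section 7 concludes. The longer proofs are in the appendix.

### 1.3. Historical Notes

Shafer [4] proposed the consonant belief function whose contour is the relative likelihood. It violates R1. In [5] he argued that the analysis must depend on the evidence behind the model, and he discussed the method of Smets [6] that became the GBT. Walley [2] obtained the closest earlier result. For rules that are functions of the likelihood vector, and under further consistency and regularity conditions, he determined the solutions of R1 up to a partition of $\Theta$ and a scale parameter. Halpern and Fagin [7] also argued for R1. Denœux [8] derived the consonant rule from the likelihood principle, compatibility with Bayes' theorem and minimal commitment. He later recovered R1 by passing to random fuzzy sets [9]. Cuzzolin [10] gives a recent survey.

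We use the multidimensional Hausdorff moment theorem [11] and the factorization of multiplicative polynomial maps [12]. The positivity argument in Lemma 5 is in the spirit of Schoenberg [13]. The auxiliary coin in the proof of Theorem 3 is a device familiar from Birnbaum's work [14].

## 2. BELIEF FUNCTIONS AND INFERENCE RULES

### 2.1. Background

A normalized **basic belief assignment** on a finite set $\Theta$ is a probability distribution $m$ on its nonempty subsets. The sets of positive mass are **focal**. The associated belief, plausibility and commonality functions are

$$\mathrm{bel}(A)=\sum_{B\subseteq A}m(B),\qquad \mathrm{pl}(A)=1-\mathrm{bel}(\bar A),\qquad q(A)=\sum_{B\supseteq A}m(B).$$

One recovers $m$ by $m(A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}q(B)$. The belief function is **vacuous** if $m(\Theta)=1$ and **nondogmatic** if $m(\Theta)>0$.

**Dempster's rule of combination** multiplies commonalities on nonempty sets and normalizes. **Dempster's rule of conditioning** on $S$, defined when $\mathrm{pl}(S)>0$, restricts $q$ to the nonempty subsets of $S$ and divides by $\mathrm{pl}(S)$.

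As in [1], $\mathrm{pl}_2$ is **no more committed** than $\mathrm{pl}_1$ if $\mathrm{pl}_1(A)\le \mathrm{pl}_2(A)$ for all $A$.

### 2.2. The Requirements

A **model** is a family $(P_\theta)_{\theta\in\Theta}$ of probability distributions on a finite set $X$, with $\Theta$ finite and nonempty. Repetitions and zero probabilities are allowed. Hypotheses refuted by the observation are discarded, so an **observation** is an outcome $x$ with $P_\theta(x)>0$ for all $\theta$. An **inference rule** assigns a normalized belief function on $\Theta$ to every model and observation.

**Requirement R1 (combination).** The belief induced by $(x,y)$ in the model $(P_\theta\otimes P'_\theta)$ is the Dempster combination of those induced by $x$ in $(P_\theta)$ and by $y$ in $(P'_\theta)$.

**Requirement I (invariance).** Renaming the outcomes has no effect, nor has deleting an outcome that is impossible under every hypothesis. Renaming the hypotheses renames the focal sets accordingly.

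**Requirement C (conditioning).** For nonempty $S\subseteq\Theta$ we have $\mathrm{pl}(S)>0$, and conditioning on $S$ gives the belief induced in the submodel $(P_\theta)_{\theta\in S}$.

**Requirement N (nondogmatism).** Every induced belief function is nondogmatic.

Two further requirements will be imposed only where stated.

**Requirement B (compatibility with Bayes' theorem).** $\mathrm{pl}(\{\theta\})$ is proportional to $P_\theta(x)$. Equivalently, combination with any probabilistic prior gives the Bayesian posterior.

**Requirement V (vacuity).** If all the $P_\theta$ are the same distribution, the induced belief function is vacuous.

No continuity or measurability is assumed.

REMARK: NOTATION. A **list** $F=(P_1,\dots,P_n)$, $n\ge1$, consists of distributions on one set $X$, all positive at a marked outcome $x$. We usually omit $x$ from the notation. We write $(F,G)$ for concatenation and $F\otimes F'$ for the termwise product of lists of equal length. The point mass at $x$ is denoted by $\delta$.

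LEMMA 1: *Given R1, I and C. There is a nonnegative function $Q$ on lists such that, in every model,*

$$q(A)=c\,Q\big((P_\theta)_{\theta\in A}\big),\qquad A\neq\emptyset, \tag{2.1}$$

*where $c>0$ does not depend on $A$. It is unchanged by reordering the list, renaming outcomes or deleting impossible outcomes, and*

$$Q(F\otimes F')=Q(F)\,Q(F'). \tag{2.2}$$

*Under N, $Q$ is positive and $Q(\delta,\dots,\delta)=1$. Requirement B holds iff $Q(P)=P(x)$ for all $P$ and $x$.*

**Proof** Define $Q(P_1,\dots,P_n)$ as $q(\{1,\dots,n\})/q(\{n+1\})$, computed in the model $(P_1,\dots,P_n,\delta)$.

Given any model, adjoin a hypothesis $\theta_0$ with distribution $\delta$, and let $q^+$ be the resulting commonality. Conditioning on $\Theta$ shows that $q$ is proportional to $q^+$ on the nonempty subsets of $\Theta$. Conditioning on $A\cup\{\theta_0\}$ shows that $q^+(A)/q^+(\{\theta_0\})=Q((P_\theta)_{\theta\in A})$. This proves (2.1).

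Invariance follows from I, and (2.2) follows from R1 because $\delta\otimes\delta=\delta$. In particular $Q(\delta,\dots,\delta)$ equals its square, so it is 1 whenever it is positive. Thus $Q(\delta)=1$, and the statement about B follows by considering the model $(P,\delta)$. QED

## 3. THE SOLUTIONS OF REQUIREMENT R1

The solutions are built from two kinds of multiplicative functions.

A **weight** is a positive function $K(P,x)$, defined when $P(x)>0$, that is unchanged by renaming outcomes or deleting impossible ones and satisfies

$$K(P\otimes P',(x,x'))=K(P,x)K(P',x').$$

Examples are $P(x)^s$ and $\sum_yP(y)^2$. Every weight equals 1 at $\delta$.

A **scale** is a function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$, $h(1)=1$ and $h(rr')=h(r)h(r')$. The measurable scales are given on $r>0$ by the powers $r^s$, $s\in\mathbb R$.

Given weights $K,L$ and scales $h_1,\dots,h_k$, put

$$t(P,\omega)=L(P,x)\prod_{j=1}^k h_j\!\left(\frac{P(\omega_j)}{P(x)}\right),\qquad \omega\in X^k. \tag{3.1}$$

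When $k=0$, the set $X^k$ has one element and $t=L$. We call $(K,L,h_1,\dots,h_k)$ **admissible** if, for all $P$, $x$ and $\omega$,

$$t(P,\omega)\le1\qquad\text{and}\qquad \sum_{\omega'\in X^k}t(P,\omega')\le K(P,x). \tag{3.2}$$

THEOREM 1. THE CLASSIFICATION. *An inference rule satisfies R1, I, C and N iff there are an integer $k\ge0$ and an admissible $(K,L,h_1,\dots,h_k)$ such that, for every model and observation,*

$$q(\{\theta\})=c\,K(P_\theta,x),\qquad q(A)=c\sum_{\omega\in X^k}\ \prod_{\theta\in A}t(P_\theta,\omega)\quad(|A|\ge2), \tag{3.3}$$

*where $c$ is the normalization factor. The rule determines $K$, $L$ and $k$, and it determines the scales up to their order. It satisfies B iff $K(P,x)=P(x)$.*

The weights concern one hypothesis at a time. All interaction between hypotheses is carried by finitely many scales, which are the same for every model. The GBT is the case $k=0$, $K=L=P(x)$.

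THEOREM 2. THE MINIMAL COMMITMENT OF THE GBT. *Given R1, I, C, N and B. Then for every model, every observation and every $A\subseteq\Theta$,*

$$\mathrm{pl}(A)\ \le\ \frac{1-\prod_{\theta\in A}(1-P_\theta(x))}{1-\prod_{\theta\in\Theta}(1-P_\theta(x))}. \tag{3.4}$$

*The right side is the plausibility given by the normalized GBT. Hence the GBT is the unique least committed rule satisfying these five requirements.*

The necessity in Theorem 1 is proved in three stages. Repeating hypotheses turns commonalities into moments of bounded functions. Placing copies of distributions on partly overlapping sets of outcomes then shows that these moments, suitably normalized, are polynomials in the numbers of outcomes of each kind. Finally, R1 forces the polynomials to split into linear factors, and boundedness forces the number of factors to be independent of the number of hypotheses. That number is $k$.

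## 4. CONSTRUCTIVE DERIVATION OF THE SOLUTIONS

### 4.1.

We prove the sufficiency in Theorem 1. Write $t_\theta(\omega)=t(P_\theta,\omega)$. Give each nonempty $A$ the mass

$$\sum_{\omega\in X^k}\ \prod_{\theta\in A}t_\theta(\omega)\prod_{\theta\notin A}\big(1-t_\theta(\omega)\big), \tag{4.1}$$

and give each singleton $\{\theta\}$ the further mass $K(P_\theta,x)-\sum_\omega t_\theta(\omega)$. By (3.2) all masses are nonnegative. Summing over supersets and normalizing gives (3.3).

The term $\omega=(x,\dots,x)$ contributes $\prod_\theta L(P_\theta,x)>0$ to the mass of $\Theta$, so N holds. Apart from $c$, the value of $q(A)$ involves only the hypotheses in $A$, so C holds. Terms containing an impossible outcome vanish because $h_j(0)=0$, so I holds. Finally,

$$t(P\otimes P',(\omega,\omega'))=t(P,\omega)\,t(P',\omega').$$

The sum in (3.3) therefore factorizes for product models, as does $K$. This gives R1.

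### 4.2.

Each term of (4.1) is the unnormalized GBT for the likelihood vector $(t_\theta(\omega))_\theta$. Take $K=P(x)$, $L=P(x)^{k+1}$ and $h_j(r)=r$. Then

$$t_\theta(\omega)=P_\theta(x)P_\theta(\omega_1)\cdots P_\theta(\omega_k),$$

and we obtain (1.2). One imagines $k$ further repetitions of the experiment, applies the GBT to each possible record, and adds the results. The addition is the one used for doubtful observations in [1, section 5.2], with all the records weighted equally.

By Theorem 1, only three variations of this procedure are possible. The imaginary repetitions can be rescaled, each hypothesis can be weighted, and mass can be added to singletons.

## 5. PROPERTIES OF THE SOLUTIONS

### 5.1. Dependence on the Likelihoods

Let $P$ be uniform on $\{x,y\}$ and $P'$ uniform on $\{x,y'\}$, where $y\ne y'$. The models $(P,P)$ and $(P,P')$ give $x$ the same likelihoods, but (3.3) gives $Q(P,P)=2^kQ(P,P')$. So no rule with $k\ge1$ is a function of the likelihood vector.

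### 5.2. Long Samples

Let $\sigma=\sum_\theta P_\theta(x)$, and let $\Pi(A)=\sum_{\theta\in A}P_\theta(x)/\sigma$ be the posterior under the uniform prior.

COROLLARY: *Given R1, I, C, N and B. Then for all $A\subseteq\Theta$,*

$$\Pi(A)-\sigma\le \mathrm{bel}(A)\le \mathrm{pl}(A)\le \Pi(A)+\sigma.$$

**Proof** The numerator in (3.4) is at most $\sigma\Pi(A)$. The denominator is at least $1-e^{-\sigma}\ge\sigma/(1+\sigma)$. Hence $\mathrm{pl}(A)\le(1+\sigma)\Pi(A)$. Apply this to $A$ and to $\bar A$. QED

For $n$ independent repetitions of an experiment whose outcome probabilities are at most $\rho<1$, we have $\sigma\le|\Theta|\rho^n$. The bound holds however uninformative the sample is. Suppose a coin has chance .50 or .51 of heads. After twenty tosses, every such rule is within $3\times10^{-6}$ of the uniform-prior posterior.

### 5.3. Uninformative Experiments

We now drop N. The next result needs neither large frames nor zero probabilities.

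THEOREM 3. THREE HYPOTHESES FORCE BAYES' RULE. *Let $3\le n_0\le\infty$. Consider a rule defined on the finite models with strictly positive distributions and at most $n_0$ hypotheses. It satisfies R1, I, C, B and V on this domain iff its focal sets are the classes of hypotheses that have the same distribution, the class of $\theta$ having mass proportional to $P_\theta(x)$.*

The number three is sharp. For strictly positive $P$ and $P'$, let

$$d(P,P')=\max_y\log\frac{P(y)}{P'(y)}-\min_y\log\frac{P(y)}{P'(y)}$$

be Hilbert's projective distance. On frames with at most two elements put

$$Q(P)=P(x),\qquad Q(P,P')=\sqrt{P(x)P'(x)}\;e^{-d(P,P')/2}.$$

The maximum above is nonnegative and the minimum is nonpositive, so $d\ge|\log(P(x)/P'(x))|$. Hence $Q(P,P')\le\min(P(x),P'(x))$, and $Q$ defines a belief function. Since $d$ is symmetric, additive under products and zero when $P=P'$, all six requirements hold on this domain.

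### 5.4. Real Parameters

Belief functions on a real parameter are commonly described by random closed sets. Consider a family $(P_\theta)_{\theta\in[0,1]}$ and an observation $x$. A **closed extension** of a rule is a random closed set $\Gamma\subseteq[0,1]$ with the following property. For each finite nonempty $S$, the event $\Gamma\cap S\ne\emptyset$ has positive probability, and given this event the law of $\Gamma\cap S$ is the assignment that the rule induces in $(P_\theta)_{\theta\in S}$. A diffuse Bayesian posterior does not qualify, since it gives finite sets plausibility zero.

THEOREM 4. REAL PARAMETERS. *Given R1, I, C and B. Then there are a continuous family $(P_\theta)_{\theta\in[0,1]}$ of strictly positive distributions on a finite set, and an observation, for which the rule has no closed extension.*

## 6. EXAMPLE

Consider three diseases and three findings, with

$$P_{\theta_1}=P_{\theta_2}=(.5,\ .4,\ .1),\qquad P_{\theta_3}=(.5,\ .1,\ .4).$$

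The patient shows the first finding, which is equally likely under the three diseases. Table 1 compares three solutions of R1.

**Table 1.** Masses and plausibilities induced by the first finding, rounded to three decimals.

| | GBT | | Rule (1.2), $k=1$ | | Rule of Theorem 3 | |
|---|---|---|---|---|---|---|
| $A$ | $m$ | pl | $m$ | pl | $m$ | pl |
| $\{\theta_1\}$ | .143 | .571 | .265 | .401 | 0 | .5 |
| $\{\theta_2\}$ | .143 | .571 | .265 | .401 | 0 | .5 |
| $\{\theta_3\}$ | .143 | .571 | .283 | .401 | .5 | .5 |
| $\{\theta_1,\theta_2\}$ | .143 | .857 | .070 | .717 | .5 | .5 |
| $\{\theta_1,\theta_3\}$ | .143 | .857 | .052 | .735 | 0 | 1 |
| $\{\theta_2,\theta_3\}$ | .143 | .857 | .052 | .735 | 0 | 1 |
| $\Theta$ | .143 | 1 | .015 | 1 | 0 | 1 |

The GBT treats the three pairs alike. The second rule gives more mass to the pair of indistinguishable diseases than to the other pairs. None of its plausibilities exceeds that of the GBT, as Theorem 2 predicts.

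The third rule never separates $\theta_1$ from $\theta_2$, but it is dogmatic. It satisfies R1, I, C and B on all finite models, and its plausibility for $\{\theta_1,\theta_3\}$ exceeds that of the GBT. So N cannot be omitted from Theorem 2.

## 7. CONCLUSIONS

We have determined the invariant nondogmatic inference rules that commute with Dempster's combination and conditioning. Access to the whole model produces infinitely many new solutions. Those compatible with Bayes' theorem are all at least as committed as the GBT, and none of them is vacuous on every uninformative experiment.

The classification concerns probabilistic sampling models and precisely observed outcomes. It applies to the restriction of any more general rule that meets the requirements on this domain. We have not classified the extensions to conditional belief functions, nor the dogmatic solutions that violate V.

Theorem 3 shows what a non-Bayesian method must give up if it is to satisfy B, C and V. It can abandon R1, as the consonant rule does. It can use structure beyond the sampling distributions, as Shafer [5] recommended. Or it can leave ordinary belief functions, as in [9].

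## APPENDIX

We use two published results.

**The moment theorem** [11]. *A function $s:\mathbb N^d\to\mathbb R$ is the moment sequence of a finite measure on $[0,1]^d$ iff $(-1)^{|\beta|}\Delta^\beta s(\alpha)\ge0$ for all $\alpha,\beta\in\mathbb N^d$, where $\Delta^\beta$ is the mixed forward difference. The measure is unique.*

**The factorization theorem** [12, Theorem 2.12]. *Let $\mathcal A$ be a commutative unital complex algebra. Let $\chi:\mathcal A\to\mathbb C$ be multiplicative, with $\chi(1)=1$, and a homogeneous polynomial of degree $k\ge1$ on every finite-dimensional subspace. Then $\chi$ is a product of $k$ unital algebra homomorphisms $\mathcal A\to\mathbb C$, unique up to order.*

In [12], $\chi$ is expressed as the determinant of a unique semisimple representation. For a commutative complex algebra, that representation is a sum of one-dimensional ones.

Until the end of the proof of Theorem 1 we assume R1, I, C and N, and $Q$ is the function of Lemma 1.

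LEMMA 2: *Let $\mathcal P$ be a finite set of distributions on $X$, all positive at $x$. There are a measure space $(\Omega,\mu)$ and functions $f_P:\Omega\to[0,1]$, $P\in\mathcal P$, such that $\int f_P\,d\mu\le Q(P)$ and*

$$Q(P_1,\dots,P_n)=\int f_{P_1}\cdots f_{P_n}\,d\mu \tag{A.1}$$

*for every list from $\mathcal P$ with $n\ge2$, repetitions allowed.*

**Proof** Number the elements of $\mathcal P$ from 1 to $d$. For nonzero $\alpha\in\mathbb N^d$, let $s(\alpha)$ be the value of $Q$ on the list with multiplicities $\alpha$. In the model with multiplicities $\alpha+\beta$, a set of hypotheses with multiplicities $\alpha$ has mass $c(-1)^{|\beta|}\Delta^\beta s(\alpha)$. This quantity is therefore nonnegative.

By the moment theorem, for each unit vector $e_i$ there is a finite measure $\nu_i$ on $[0,1]^d$ with $s(\alpha+e_i)=\int z^\alpha d\nu_i$ for all $\alpha\in\mathbb N^d$. The measures $z_j\nu_i$ and $z_i\nu_j$ have the same moments, so they are equal.

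On $\Omega=[0,1]^d\setminus\{0\}$ put $\mu=(\sum_jz_j)^{-1}\sum_j\nu_j$. Then $z_i\mu=\nu_i$ on $\Omega$. Take the coordinates as the functions $f_P$. Equation (A.1) holds because nonconstant monomials vanish at the origin. Also $\int z_i\,d\mu=\nu_i(\Omega)\le s(e_i)$. QED

In each argument below, $\mathcal P$ contains $\delta$ and the finitely many distributions under discussion. Integrals are taken with respect to $\mu$, and statements about functions hold almost everywhere.

Since $\int f_\delta^2=\int f_\delta^3=1$, the function $f_\delta$ is the indicator of a set $\Omega_0$ of measure 1. Hence

$$Q(F,\delta,\dots,\delta)=Q(F,\delta). \tag{A.2}$$

Define

$$K(P)=Q(P),\qquad L(P)=Q(P,\delta)=\int_{\Omega_0}f_P .$$

Both are weights by Lemma 1.

**Profiles.** Let $M_n=[0,\infty)^n$, with coordinatewise multiplication and unit $\mathbf 1$. Let $\mathbb C[M_n]$ be the algebra with basis $[w]$, $w\in M_n$, and product $[w][w']=[ww']$.

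The **label** of an outcome $y$ in a list $(P_1,\dots,P_n)$ is $w(y)=(P_i(y)/P_i(x))_i$. The **profile** of the list is $\sum_y[w(y)]$. The set $\mathcal Z_n$ of profiles consists of the elements with nonnegative integer coefficients in which $[\mathbf 1]$ occurs at least once. A profile determines its list up to renaming of outcomes. The profile of $F\otimes F'$ is the product of the two profiles.

A function on $\mathcal Z_n$ is **polynomial** if, for every finite set of labels, it is a polynomial in their coefficients when the other coefficients are zero. A **character** is a multiplicative map $\gamma:M_n\to\mathbb C$ with $\gamma(\mathbf 1)=1$. We extend characters linearly to $\mathbb C[M_n]$.

LEMMA 3: *A positive, multiplicative, polynomial function $\chi$ on $\mathcal Z_n$ is a product of finitely many characters, unique up to order. Their number $k$, called its degree, satisfies $\chi(2[\mathbf 1])=2^k$.*

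**Proof** A polynomial that vanishes at all positive integer points is zero. Hence $\chi$ extends uniquely to a function on $\mathbb C[M_n]$ that is polynomial on finite-dimensional subspaces, and the extension is multiplicative. The polynomial $\lambda\mapsto\chi(\lambda[\mathbf 1])$ is multiplicative and equals 1 at 1, so it is $\lambda^k$ for some $k\ge0$. Thus $\chi(\lambda Z)=\lambda^k\chi(Z)$. If $k=0$, then $\chi=1$. Otherwise the factorization theorem applies. QED

For lists $F$ and $G$ on the same marked set, of lengths $a$ and $b$, define

$$\chi_{a,b}(F,G)=\frac{Q(F,G)}{Q(F,\delta)\,Q(G,\delta)}. \tag{A.3}$$

This is a positive multiplicative function on $\mathcal Z_{a+b}$. We write its labels as $(u,v)$, with left part $u\in M_a$ and right part $v\in M_b$.

LEMMA 4: *$\chi_{a,b}$ is unchanged when all labels $(u,v)$ with $u=0$ or $v=0$ are deleted from the profile.*

**Proof** Let $(F^\circ,G^\circ)$ be a list with the reduced profile, and let $\delta^a$ denote $a$ copies of $\delta$. Compare the lists

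$$(F,G)\otimes(F^\circ,\delta^b)\otimes(\delta^a,G^\circ)\qquad\text{and}\qquad(F^\circ,G^\circ)\otimes(F,\delta^b)\otimes(\delta^a,G).$$

In either list, a label has nonzero left part only if the third coordinate of its outcome is the marked one. It has nonzero right part only if the second coordinate is the marked one. So in both lists, counting multiplicities:

1. the nonzero left parts are the nonzero labels of $F\otimes F^\circ$;
2. the nonzero right parts are the nonzero labels of $G\otimes G^\circ$;
3. the labels with both parts nonzero are those of $(F^\circ,G^\circ)$.

By subtraction, these data determine the multiplicities of the nonzero labels $(u,0)$ and $(0,v)$. The two lists therefore agree up to renaming and impossible outcomes, and $Q$ takes the same value on them. By (2.2) and (A.2),

$$Q(F,G)\,Q(F^\circ,\delta)\,Q(G^\circ,\delta)=Q(F^\circ,G^\circ)\,Q(F,\delta)\,Q(G,\delta).$$

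QED

LEMMA 5: *$\chi_{a,b}$ is polynomial.*

**Proof** For labels $w_l=(u_l,v_l)$, $l=1,\dots,N$, not necessarily distinct, put

$$D_{a,b}(w_1,\dots,w_N)=\sum_{T\subseteq\{1,\dots,N\}}(-1)^{N-|T|}\,\chi_{a,b}\Big([\mathbf 1]+\sum_{l\in T}[w_l]\Big).$$

By Möbius inversion,

$$\chi_{a,b}\Big([\mathbf 1]+\sum_{l=1}^N[w_l]\Big)=\sum_{T\subseteq\{1,\dots,N\}}D_{a,b}\big((w_l)_{l\in T}\big). \tag{A.4}$$

We show that $D_{a,b}$ vanishes when $N>\kappa$, where $\kappa=\log_2\chi_{a,a}(2[\mathbf 1])$. This suffices: grouping the subsets in (A.4) by their labels then gives a finite combination of products of binomial coefficients in the multiplicities.

Take $X=\{x\}\cup(\{1,\dots,N\}\times\{0,1\})$. For $\varepsilon\in\{0,1\}^N$, let $F_\varepsilon$ be the list of length $a$ with label $u_l$ at $(l,\varepsilon_l)$ and label 0 at $(l,1-\varepsilon_l)$. Define $G_\eta$ in the same way from the $v_l$. By invariance, the positive numbers $c_1=Q(F_\varepsilon,\delta)$ and $c_2=Q(G_\eta,\delta)$ do not depend on $\varepsilon$ or $\eta$. Write $f_F$ for the product of the $f_P$ along a list $F$, and put

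$$\varphi=\sum_\varepsilon(-1)^{|\varepsilon|}f_{F_\varepsilon},\qquad \psi=\sum_\eta(-1)^{|\eta|}f_{G_\eta}.$$

Both are square integrable by (A.1). By Lemma 4,

$$Q(F_\varepsilon,G_\eta)=c_1c_2\,\chi_{a,b}\Big([\mathbf 1]+\sum_{l:\,\varepsilon_l=\eta_l}[w_l]\Big).$$

Each set $T$ is the agreement set of $2^N$ pairs $(\varepsilon,\eta)$, all with sign $(-1)^{N-|T|}$. Therefore

$$\int\varphi\psi=2^Nc_1c_2\,D_{a,b}(w_1,\dots,w_N),\qquad \int\varphi^2=2^Nc_1^2\,D^*, \tag{A.5}$$

where $D^*=D_{a,a}((u_1,u_1),\dots,(u_N,u_N))$. In particular $D_{a,a}$ is nonnegative whenever all its arguments have the form $(u,u)$.

Let $Z=[\mathbf 1]+\sum_l[(u_l,u_l)]$, and let $\tau$ be a power of 2. Multiplicativity gives $\chi_{a,a}(\tau Z)=\tau^\kappa\chi_{a,a}(Z)$. Expand $\chi_{a,a}(\tau Z)$ by (A.4). All terms are nonnegative. Choosing one of the $\tau$ copies of $(u_l,u_l)$ for each $l$ gives $\tau^N$ terms equal to $D^*$. Hence

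$$\tau^ND^*\le\tau^\kappa\chi_{a,a}(Z).$$

If $N>\kappa$, letting $\tau$ grow gives $D^*=0$. By (A.5), $\varphi=0$, and then $D_{a,b}(w_1,\dots,w_N)=0$. QED

LEMMA 6: *For every $P$, the function $f_P$ equals $L(P)$ on $\Omega_0$.*

**Proof** Consider the function on $\mathcal Z_2$ given by

$$\tilde\chi(P,P')=\frac{Q(P,P',\delta)}{L(P)L(P')}.$$

It is positive and multiplicative. Its value at $[\mathbf 1]+\sum_l[(r_l,r'_l)]$ is $\chi_{1,2}([\mathbf 1]+\sum_l[(r_l,r'_l,0)])$, so it is polynomial. Let $d$ be its degree. Then $\tilde\chi(U,U)=2^d$, where $U$ is uniform on a two-point set $\{x,y\}$. We show that $d=0$.

Fix $a\ge2$, and factor $\chi_{a,a}=\gamma_1\cdots\gamma_\kappa$ by Lemmas 3 and 5. For $S\subseteq\{1,\dots,2a\}$, let $e_S\in M_{2a}$ be its indicator vector. The profile $[\mathbf 1]+[e_S]$ belongs to the list with $U$ in the positions of $S$ and $\delta$ elsewhere. Since $e_S$ is idempotent, each $\gamma_j(e_S)$ is 0 or 1. Thus

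$$\chi_{a,a}([\mathbf 1]+[e_S])=2^{|J_S|},\qquad J_S=\{j:\gamma_j(e_S)=1\}.$$

By Lemma 4, $J_S$ is empty when $|S|\le1$. If $S$ is one of the $a^2$ pairs with one position in each half, then $|J_S|=d$ by (A.2). Since $J_S\cap J_{S'}=J_{S\cap S'}$, these $a^2$ sets are disjoint. So $\kappa\ge a^2d$.

On the other hand, $f_U\le1$ and Jensen's inequality on $\Omega_0$ give

$$2^\kappa=\chi_{a,a}(2[\mathbf 1])=\frac{\int f_U^{2a}}{\big(\int_{\Omega_0}f_U^a\big)^2}\le\frac{Q(U,U)}{L(U)^{2a}}.$$

Thus $\kappa$ grows at most linearly with $a$. This forces $d=0$, so $\tilde\chi=1$.

In particular $\int_{\Omega_0}f_P^2=L(P)^2=(\int_{\Omega_0}f_P)^2$. So $f_P$ has variance zero on $\Omega_0$. QED

Put $g_P=f_P/L(P)$. By Lemma 6, $Q(F,\delta)$ is the product of the $L(P)$ along $F$. So $\chi_{a,b}$ depends only on $n=a+b$, and equals

$$\chi_n(P_1,\dots,P_n)=\int g_{P_1}\cdots g_{P_n},\qquad n\ge2.$$

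Let $k_n$ be its degree.

LEMMA 7: *The degree $k_n$ is a constant $k$. If $U$ is uniform on $X$, then $g_U$ takes only the values 0 and 1.*

**Proof** If $|X|=1$, then $U=\delta$ and $g_U$ is an indicator. Let $|X|\ge2$. The list of $n$ copies of $U$ has profile $|X|[\mathbf 1]$, so

$$\int g_U^n=|X|^{k_n}.$$

By the Cauchy–Schwarz inequality the integers $k_{n+1}-k_n$ are nondecreasing. They are bounded above because $g_U\le1/L(U)$. So they are eventually constant, and for large $n$

$$\Big(\int g_U^n\Big)^2=\int g_U^{n-1}\int g_U^{n+1}.$$

This case of equality implies that $g_U$ takes only one nonzero value. By Lemma 6 that value is 1. Then $\int g_U^n$, and with it $k_n$, does not depend on $n$. QED

LEMMA 8: *There are characters $h_1,\dots,h_k$ of $M_1$ such that, for every list of length $n\ge1$,*

$$\int g_{P_1}\cdots g_{P_n}=\prod_{j=1}^k\ \sum_{y\in X}\ \prod_{i=1}^n h_j\!\left(\frac{P_i(y)}{P_i(x)}\right). \tag{A.6}$$

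**Proof** First let $n\ge k+2$. A character of $M_n$ is a product of $n$ characters of $M_1$, one for each coordinate. If these are not all equal, permuting the coordinates produces at least $n$ distinct characters. But $\chi_n$ is symmetric, so by uniqueness its set of at most $k$ factors is stable under these permutations. Each factor therefore has the form $h(r_1\cdots r_n)$. It follows that, for $n\ge k+2$, $\chi_n$ depends on a list on $X$ only through the function $\prod_iP_i(\cdot)/P_i(x)$.

Let $U$ be uniform on $X$, and let $P'$ be proportional to $P^2$. The lists $(P,P)$ and $(P',U)$ have the same product function. Expanding the square gives

$$\int g_P^{\,k}\,\big(g_P^2-g_{P'}g_U\big)^2=0,$$

because the three resulting lists have length $k+4$ and the same product function. So $g_U\ne0$ wherever $g_P>0$. By Lemma 7, $g_Pg_U=g_P$.

Now take any list, and let $P^*$ be proportional to $\prod_iP_i$. Factors $g_U$ may be inserted or removed freely, so

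$$\int\prod_ig_{P_i}=\int g_U^{k+1}\prod_ig_{P_i}=\int g_U^{\,n+k}g_{P^*}=\chi_{k+2}(P^*,U,\dots,U).$$

Write the factors of $\chi_{k+2}$ as $h_j(r_1\cdots r_{k+2})$. The last expression is then the right side of (A.6). QED

**Proof of Theorem 1:**

Sufficiency was proved in section 4.1. For necessity, we show that the characters of Lemma 8 are scales and that (3.2) holds.

Each $h_j(0)$ is 0 or 1. Applying (A.6) to $\delta$ on a two-point set gives $1=\prod_j(1+h_j(0))$. Hence $h_j(0)=0$.

Fix $P$, and put $\lambda_\omega=\prod_jh_j(P(\omega_j)/P(x))$ for $\omega\in X^k$. By (A.6),

$$\int g_P^n=\sum_\omega\lambda_\omega^n,\qquad n\ge1. \tag{A.7}$$

Let $p$ be a nonzero real polynomial that vanishes at every $\lambda_\omega$. Then (A.7) gives $\int g_P\,p(g_P)^2=0$. So $g_P$ takes finitely many positive values, and the left side of (A.7) is a finite combination of their $n$th powers.

The sequences $(\lambda^n)_{n\ge1}$, for distinct nonzero complex $\lambda$, are linearly independent. Each nonzero $\lambda_\omega$ occurs on the right of (A.7) with positive multiplicity, so it is a value taken by $g_P$ on a set of positive measure. Consequently every $\lambda_\omega$ is real and

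$$0\le\lambda_\omega\le1/L(P).$$

Taking all coordinates of $\omega$ but the $j$th equal to $x$, and varying $P$, shows that $h_j$ is nonnegative. So it is a scale. Moreover $t(P,\omega)=L(P)\lambda_\omega\le1$, and

$$\sum_\omega t(P,\omega)=\int f_P\le K(P)$$

by Lemma 2. This is (3.2). Multiplying (A.6) by $\prod_iL(P_i)$ and using (A.1) and (2.1) gives (3.3).

For uniqueness, any representation (3.3) has $K(P)=Q(P)$ and $L(P)=Q(P,\delta)$. With $U$ uniform on $X$, it also has

$$\frac{Q(P,U)}{L(P)L(U)}=\prod_j\sum_yh_j\big(P(y)/P(x)\big).$$

Lemma 3, applied on $\mathcal Z_1$, determines $k$ and the $h_j$ up to order. The statement about B is part of Lemma 1. QED

**Proof of Theorem 2:**

Put $p_\theta=P_\theta(x)=K(P_\theta,x)$, and use the construction of section 4.1. For each $\theta$, add one index $\omega$ at which $t_\theta$ equals the further mass given to $\{\theta\}$ and every other $t_{\theta'}$ is zero. The masses before normalization are now given by (4.1) alone, summed over the enlarged index set, and $\sum_\omega t_\theta(\omega)=p_\theta$.

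For $S\subseteq\Theta$ put

$$a_S(\omega)=1-\prod_{\theta\in S}(1-t_\theta(\omega)),\qquad a_S=1-\prod_{\theta\in S}(1-p_\theta).$$

Let each $\theta\in S$ independently choose the index $\omega$ with probability $t_\theta(\omega)$, and no index with probability $1-p_\theta$. The union bound for the event that some index is chosen gives

$$a_S\le\sum_\omega a_S(\omega). \tag{A.8}$$

Let $A$ be nonempty. Then $\mathrm{pl}(A)=H/(H+W)$, where

$$H=\sum_\omega a_A(\omega),\qquad W=\sum_\omega(1-a_A(\omega))\,a_{\bar A}(\omega).$$

For the GBT these quantities are $H_0=a_A$ and $W_0=(1-a_A)a_{\bar A}$. We must show that $HW_0\le H_0W$.

Choose $\omega^*$ maximizing $a_A(\omega)$. Put $u_\theta=t_\theta(\omega^*)$, $v_\theta=p_\theta-u_\theta$, $\pi=\prod_{\theta\in A}(1-u_\theta)$ and $s=\sum_{\theta\in A}v_\theta$. Bounding $a_A(\omega)$ by $\sum_{\theta\in A}t_\theta(\omega)$ for $\omega\ne\omega^*$, and using (A.8), we get

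$$H\le1-\pi+s,\qquad W\ge\pi\,a_{\bar A}.$$

Since $(1+v)(1-u-v)\le1-u$ for $u,v\ge0$,

$$(1+s)(1-a_A)\le\prod_{\theta\in A}(1+v_\theta)(1-p_\theta)\le\pi.$$

Hence $H(1-a_A)\le\pi-\pi(1-a_A)=\pi a_A$. Multiplying by $a_{\bar A}$ gives $HW_0\le H_0W$, which proves (3.4). The GBT itself satisfies the five requirements by Theorem 1. QED

**Proof of Theorem 3:**

By B we can rescale each commonality function so that its value at $\{\theta\}$ is $P_\theta(x)$. By C, the rescaled value at $A$ depends only on the list indexed by $A$. Call it $Q$. It is invariant by I and satisfies (2.2) by R1.

By V, $Q(P,\dots,P)=P(x)$. In particular $Q(P,P)=Q(P)$, so no focal set in any model contains just one of two hypotheses with the same distribution.

Fix $P$ and $P'$ on $X$, and let $r(x)$ be the value of $Q(P,P')$ when $x$ is observed. By the preceding remark, $Q(P,P,P')=r(x)$ as well. Consider the model with three hypotheses

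$$E=(P',P,P)\otimes(P,P',P)\otimes(P,P,P').$$

At the outcome $(x,x,x)$, the values of $Q$ on singletons, pairs and the whole frame are respectively

$$\ell(x)=P(x)^2P'(x),\qquad r(x)^2P(x),\qquad r(x)^3.$$

Take two outcomes $x,y\in X$. Add to $E$ an independent coin, the same under all three hypotheses, whose faces 0 and 1 have probabilities in the ratio $\ell(y):\ell(x)$. The outcomes $(x,x,x,0)$ and $(y,y,y,1)$ now have equal probabilities under every hypothesis. Exchanging them preserves the model, so by I they induce the same belief. By V and R1, the coin has no effect on the belief. Thus $(x,x,x)$ and $(y,y,y)$ induce the same belief in $E$.

Dividing the values on pairs and on the whole frame by $\ell$, we find that

$$\frac{r^2}{PP'}\qquad\text{and}\qquad\frac{r^3}{P^2P'}$$

are constant on $X$. If $r$ is not identically zero, both constants are positive. Their quotient $r/P$ is then constant, and so is $r/P'$. This gives $P=P'$.

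So no focal set contains hypotheses with different distributions. The focal sets are therefore the classes, and B determines their masses.

Conversely, the stated rule has $Q(P_1,\dots,P_n)=P_1(x)$ when all the $P_i$ are equal, and $Q=0$ otherwise. Two product distributions are equal iff their factors are equal, so R1 holds. Requirements I, C, B and V are immediate. QED

**Proof of Theorem 4:**

Suppose a closed extension $\Gamma$ exists for every such family and observation. Any two finite sets lie in a common finite set. So by Lemma 1 there is one constant $c>0$, depending on the family and the observation, such that

$$\Pr(A\subseteq\Gamma)=c\,Q((P_\theta)_{\theta\in A})$$

for all finite nonempty $A$.

Let $\theta_n\to\theta$ with $\theta_n\ne\theta$. Since $\Gamma$ is closed, the indicator of the event $\{\theta_n\in\Gamma,\ \theta\notin\Gamma\}$ tends to zero pointwise. Its probability is $c\,(P_{\theta_n}(x)-Q(P_\theta,P_{\theta_n}))$. By dominated convergence,

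$$Q(P_\theta,P_{\theta_n})\to P_\theta(x)>0. \tag{A.9}$$

For a constant family, (A.9) gives $Q(P,P)=P(x)$. No focal set then separates identical hypotheses, so V holds for strictly positive models. By Theorem 3, $Q(P,P')=0$ for distinct strictly positive $P$ and $P'$. This contradicts (A.9) for the coin with $P_\theta(x)=(1+\theta)/3$. QED
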